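# The Unweavable Rug: the optimal loss of toy models of superposition with correlated features is uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Cowsik, Dolev and Infanger use permutation symmetry to reduce a large ReLU autoencoder with i.i.d. sparse inputs to three scalars and the Welch bound. We ask what remains of this reduction when features come in finitely many types and a random context rescales each type. For data consisting of one prominent type on a weak background, we express the optimal loss over all weights through a weighted Welch constant. The formula is exact in an iterated limit of many features, many types, and large hidden width relative to one type. Using MIP\* = RE, we then show that no algorithm approximates the limiting optimal loss to a prescribed accuracy from a description of the data and the compression ratio. This holds at every fixed rational activation probability, with tied or untied weights. With tied weights it is undecidable even whether the limiting loss is zero, for contexts that only switch types on and off. Finite-size effects admit no computable bound. The uncomputability results are worst-case, and the number of types is part of the input.

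## 1 Introduction

Toy models are useful in interpretability because we expect to be able to solve them. The model of Elhage et al. (2022) compresses a sparse vector linearly and reconstructs it with one affine map and a ReLU. Cowsik, Dolev and Infanger (2024) analyzed it in the thermodynamic limit of many i.i.d. features. They observed that trained weights become statistically permutation symmetric, so that each output sees Gaussian interference. The Welch bound gives the least possible variance of this interference, and their Persian rug matrix attains it. They proposed extending the analysis to structured correlations.

A natural first extension keeps almost all of the symmetry. Divide the features into finitely many types, let a context set the overall strength of each type, and keep features of one type exchangeable. As the number of features grows, the data retains a fixed finite description. Only finitely many interference variances should matter, one for each pair of types. Is there a procedure, however slow, that finds the optimal loss of such a model?

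We show that there is none. The reduction to finitely many variances can be made rigorous for a suitable family of data, without assuming anything about the weights. The difficulty lies in deciding which variances can occur together. Each type occupies a subspace of the hidden layer, and the variances record the overlaps of these subspaces. Arrangements of subspaces in unbounded dimension can encode quantum strategies for nonlocal games, whose values are uncomputable.

Most of the work goes into showing that the network has no better option. Its decoder need not be the transpose of its encoder, it may abandon features, and its ReLU may exploit non-Gaussian interference. Our lower bound covers all of these possibilities at every size.

Section 2 defines the model and Section 3 states the results. Section 4 derives the loss formula and encodes a game in the data. Section 5 discusses earlier work and open questions. The estimates are proved in the appendices.

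## 2 The Model

There are $k$ types with $n$ features each, so the input dimension is $N=kn$. The hidden width is $d=\delta n$ for a positive integer $\delta$. The network is

$$f(x)=\operatorname{ReLU}(Wx+\mathbf b),\qquad W=W_{\rm out}W_{\rm in},$$

so $W$ is any real $N\times N$ matrix of rank at most $d$. The weights are *tied* if $W_{\rm out}=W_{\rm in}^T$, that is, if $W\succeq0$.

Fix a rational $p\in(0,1]$. Let $\xi_i$ be independent copies of $\xi=\text{Bernoulli}(p)\times\text{Uniform}[0,1]$, with independent factors. Thus $\mathbb E\xi^2=p/3$ and $v:=\operatorname{Var}\xi=(4p-3p^2)/12$.

A *context* is a vector of gains $s\in[0,1]^k$ whose squares are rational. An *instance* consists of $k$, $\delta$ and a finite list of contexts. To generate an input, we draw $s$ uniformly from the list, independently of the $\xi_i$, and set

$$x_i=s_{\alpha(i)}\,\xi_i,$$

where $\alpha(i)$ is the type of feature $i$. The data of Cowsik et al. is the case of one context with all gains equal to 1.

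The optimal loss per feature is

$$L_n=\inf_{W,\mathbf b}\ \frac1N\,\mathbb E\|x-f(x)\|^2 .$$

Direct sums of networks show that $nL_n$ is subadditive. Hence $L_\infty=\lim_nL_n=\inf_nL_n$ exists. We define $L_n^{\rm tied}$ and $L_\infty^{\rm tied}$ in the same way.

## 3 Main results

### 3.1 A loss formula for topic data

Let $c$ be a symmetric $q\times q$ matrix with positive rational entries, and let $\bar c$ be its mean entry. Take $k=qm$ types, divided into $q$ *classes* of $m$ types each, and put $\epsilon=k^{-2}$.

*Topic data* has one context for each type $\beta$. In that context $\beta$ has gain 1. Every other type has gain $\epsilon\sqrt{c_{ab}}$, where $a$ is the class of $\beta$ and $b$ is the class of the other type. We take $m$ large enough that these gains are at most $1/2$.

Consider real square matrices $X$, of any size, whose index set is divided into $q$ classes, and write $X_{ab}$ for the blocks. Define the *weighted Welch constants*

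$$\mathcal W_d(c)=\inf\Big\{d\sum_{a,b}c_{ab}\|X_{ab}\|_F^2:\ \operatorname{rank}X\le d,\ \operatorname{tr}X_{aa}=1\text{ for all }a\Big\},\qquad \mathcal W(c)=\inf_d\mathcal W_d(c).$$

Taking every block equal to $I_d/d$ gives $\mathcal W_d(c)\le\sum c_{ab}$. With $Z$ a standard Gaussian, define also

$$\kappa=v\min_{h\in\mathbb R}\Big[p\big(1+h^2/4\big)+(1-p)\,\mathbb E(Z+h)_+^2\Big].$$

This is a computable number in $[pv,v]$.

**Theorem 1.** *For topic data and untied weights,*

$$\frac{\kappa\,\mathcal W(c)}{\delta q^2}\le\liminf_{m\to\infty}\Big(\frac{L_\infty}{\epsilon^2}-\frac{p\bar c}{3}\Big)\le\limsup_{m\to\infty}\Big(\frac{L_\infty}{\epsilon^2}-\frac{p\bar c}{3}\Big)\le\frac{\kappa\,\mathcal W_\delta(c)}{\delta q^2}.$$

*Moreover, $\mathcal W_\delta(c)\to\mathcal W(c)$ as $\delta\to\infty$.*

For a uniform background ($q=1$, $c=1$), the Welch bound gives $\mathcal W_d=1$. Then $L_\infty=\epsilon^2(p/3+\kappa/\delta+o(1))$ as $m\to\infty$, for every $\delta$.

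### 3.2 Uncomputability of the loss

**Theorem 2.** *There is an algorithm that turns a Turing machine $\mathcal M$ into an instance of topic data and rationals $t,\gamma>0$ with the following properties.*

1. *If $\mathcal M$ halts, then $L_\infty\le L_\infty^{\rm tied}\le t$.*
2. *If $\mathcal M$ does not halt, then $L_n^{\rm tied}\ge L_n\ge t+\gamma$ for every $n$.*

*Hence no algorithm approximates $L_\infty$ or $L_\infty^{\rm tied}$ to a prescribed additive accuracy on all instances.*

With tied weights, co-occurrence alone suffices.

**Theorem 3.** *There is an algorithm that turns $\mathcal M$ into an instance with all gains in $\{0,1\}$ and a rational $\gamma>0$ with the following properties. If $\mathcal M$ halts, then $L_\infty^{\rm tied}=0$. Otherwise $L_n^{\rm tied}\ge\gamma$ for every $n$.*

In particular, the tied loss cannot be approximated within any multiplicative factor. Theorem 2 also limits both numerical extrapolation and analytic lower bounds.

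**Corollary 4.**

(a) *For every computable function $F$ there are an instance $\mathcal I$ and a rational $\gamma>0$ such that $L_n\ge L_\infty+\gamma$ for all $n\le F(\mathcal I,\gamma)$.*

(b) *Any proof system with algorithmically checkable proofs that proves only true inequalities of the form $L_\infty>t$ fails to prove some true one.*

## 4 Extracting the Algorithm

### 4.1 Qualitative description

On topic data, the optimal network reconstructs the prominent type and outputs zero on the background. Discarding the background costs $\epsilon^2p\bar c/3$. The background also reaches the prominent outputs as nearly Gaussian noise. After the diagonal and bias are tuned, this noise costs $\kappa/v$ times its variance. Minimizing the total variance under the rank constraint gives $\mathcal W(c)$.

Silencing the background is free in the thermodynamic limit, because the average activity of a type reveals its gain.

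**Lemma 5 (gating).** *Suppose that every gain is either 1 or at most $1/2$. Take a network of any size, and in each context replace its outputs on types of gain below 1 by zero. The resulting loss is an upper bound on $L_\infty$. If the network is tied, it is an upper bound on $L_\infty^{\rm tied}$.*

*Proof.* Take a direct sum of many copies of the network, with $n$ features per type in total. All preactivations are bounded in absolute value by some $C_0$ independent of $n$. Put $\Gamma=4C_0/p$. Add $\frac\Gamma n\mathbf 1_\alpha\mathbf 1_\alpha^T$ to $W$ for each type $\alpha$, and subtract $\Gamma p/2$ from every bias. This preserves positive semidefiniteness.

Preactivations of type $\alpha$ change by $\Gamma(s_\alpha\bar\xi_\alpha-p/2)$, where $\bar\xi_\alpha$ is the average of the $\xi_i$ in that type. In $L^2$ this change tends to 0 if $s_\alpha=1$, and to a number at most $-C_0$ otherwise.

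The rank has grown by at most $k$. We pay for this by adding $k$ features to each type and outputting zero on them, at a cost of $O(k/n)$. ∎

### 4.2 Optimizing the macroscopic parameters

Write $c_{ij}$ for the entry of $c$ at the classes of features $i$ and $j$. In the next two propositions, the implied constants and the threshold for "large $m$" can be computed from $p,c,\delta$, and $B$ where it appears. They do not depend on $n$.

**Proposition 6 (upper bound).** *Let $G$ be an $N\times N$ matrix of rank at most $\delta n$ whose diagonal block on each type is the identity. Suppose that each row has squared norm at most $B$ on each type. For large $m$,*

$$\frac{L_\infty}{\epsilon^2}\le\frac{p\bar c}{3}+\frac{\kappa}{Nk}\sum_{i,j}c_{ij}G_{ij}^2+O(k^{-1/3}).$$

*If $G\succeq0$, the same bound holds for $L_\infty^{\rm tied}$.*

**Proposition 7 (lower bound).** *For large $m$ and every $n$,*

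$$\frac{L_n}{\epsilon^2}\ge\frac{p\bar c}{3}+\frac{\kappa\,\mathcal W_{\delta n}(c)}{\delta q^2}-O(k^{-1/12}).$$

These are proved in Appendices B and C.

*Proof of Theorem 1.* The lower bound is Proposition 7.

For the upper bound, let $X$ be admissible for $\mathcal W_\delta(c)$. Pad it with zeros so that every class has the same size $r$. Every real square matrix is orthogonally similar to one with constant diagonal, by the Schur–Horn theorem applied to its symmetric part. After a block-diagonal orthogonal conjugation, we may therefore assume that $X$ has diagonal $1/r$.

Take $n=1$. Assign the $m$ features in each class to its $r$ indices as evenly as possible, by a map $\iota$, and set $G_{ij}=rX_{\iota(i)\iota(j)}$. Proposition 6 applies with $B$ independent of $m$, and

$$k^{-2}\sum c_{ij}G_{ij}^2\to q^{-2}\sum c_{ab}\|X_{ab}\|_F^2.$$

Taking the infimum over $X$ gives the upper bound.

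Finally, $X\otimes I_r/r$ shows that $\mathcal W_{rd}\le\mathcal W_d$ for every positive integer $r$. Also $\mathcal W_{d'}\le(d'/d)\mathcal W_d$ for $d'\ge d$. Together these give $\mathcal W_\delta\to\mathcal W$. ∎

### 4.3 Weaving a game into the data

We use the following form of MIP\* = RE (Ji et al., 2020). The perfect synchronous strategy is written in the tracial form of Paulsen et al. (2016).

> An algorithm turns $\mathcal M$ into a two-player game with a finite question set, $K\ge2$ answers, a rational question distribution and a decision table. Call $(y,o;y',o')$ *forbidden* if the questions $(y,y')$ have positive probability and the answers $(o,o')$ are rejected on them.
>
> - If $\mathcal M$ halts, there are orthogonal projections $P^y_o$ on a finite-dimensional space such that $\sum_oP^y_o=I$ for all $y$, and $P^y_oP^{y'}_{o'}=0$ for all forbidden tuples.
> - Otherwise, no finite-dimensional entangled strategy wins with probability above $1/2$.

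After doubling the dimension, we may take the projections to act on $\mathbb R^D$.

Types all have the same size, whereas the ranks of the $P^y_o$ are unknown. We therefore pad them. Introduce classes $A_{y,o}$ and $B_{y,o}$ for each question and answer, and two further sets $A^\circ,B^\circ$ of $K-1$ classes each. Let $q$ be the total number of classes, and put $\delta=2K-1$.

Let $\mathcal T$ consist of the following sets of $\delta$ classes, two for each question $y$:

$$\{A_{y,o}\}_o\cup B^\circ,\qquad \{B_{y,o}\}_o\cup A^\circ .$$

Let $\mathcal E$ consist of the pairs $\{A_{y,o},B_{y',o'}\}$ that come from forbidden tuples.

**Lemma 8.** *If $\mathcal M$ halts, there are rank-$D$ orthogonal projections $\Pi_a$ on $\mathbb R^{\delta D}$ with $\sum_{a\in T}\Pi_a=I$ for $T\in\mathcal T$ and $\Pi_a\Pi_b=0$ for $\{a,b\}\in\mathcal E$.*

*Proof.* Write the space as $\mathbb R^D\oplus H_A\oplus H_B$ with $H_A=H_B=\mathbb R^{(K-1)D}$. For each $y$, split the identity of $\mathbb R^{(K-1)D}$ into projections $R^y_o$ of ranks $D-\operatorname{rank}P^y_o$. Assign $P^y_o\oplus R^y_o\oplus0$ to $A_{y,o}$, and $P^y_o\oplus0\oplus R^y_o$ to $B_{y,o}$. Split $H_A$ orthogonally and evenly among the classes of $A^\circ$, and $H_B$ among those of $B^\circ$. ∎

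The converse is robust. On $d\times d$ matrices write $\tau=\operatorname{tr}/d$ and $\|E\|_\tau^2=\tau(E^TE)$.

**Lemma 9.** *From the game one can compute a rational $\eta_0\in(0,1)$ with the following property. Suppose that real positive semidefinite $d\times d$ matrices $E_a$ satisfy*

$$\Big\|\sum_{a\in T}E_a-I\Big\|_\tau\le\eta_0\ \ (T\in\mathcal T),\qquad \tau(E_aE_b)\le\eta_0\ \ (\{a,b\}\in\mathcal E),\qquad \tau(E_a)\le\frac1\delta+\eta_0\ \ (\text{all }a).$$

*Then a real strategy of local dimension $d$ wins with probability above $1/2$.*

The proof is in Appendix D.

An untied network does not come with positive semidefinite matrices. We obtain them from the remainder in the Welch bound. If $P$ is a rank-$d$ orthogonal projection and $PY=Y$, expanding the square gives

$$\|Y\|_F^2=\frac{(\operatorname{tr}Y)^2}{d}+\Big\|Y-\frac{\operatorname{tr}Y}{d}P\Big\|_F^2.\tag{1}$$

A matrix that nearly attains the Welch bound is thus nearly a multiple of a projection.

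Let $\lambda=\sum_{T\in\mathcal T}\mathbf 1_T$, a vector of positive integers, and let $\operatorname{Adj}(\mathcal E)$ be the adjacency matrix of $\mathcal E$. Set

$$c=\lambda\lambda^T+\sum_{T\in\mathcal T}\mathbf 1_T\mathbf 1_T^T+\operatorname{Adj}(\mathcal E),\qquad w_0=\big(|\mathcal T|^2+|\mathcal T|\big)\delta^2,\qquad \eta=\eta_0^2/5 .$$

**Lemma 10.** *If $\mathcal W_d(c)<w_0+\eta^2$, then a real strategy of local dimension $d$ wins with probability above $1/2$.*

*Proof.* Take an admissible $X$ of value below $w_0+\eta^2$, padded with zeros to size at least $d$. Let $\Lambda$ be the diagonal matrix equal to $\lambda_a$ on class $a$. Put $Y=\Lambda^{1/2}X\Lambda^{1/2}$, so that $\operatorname{tr}Y=|\mathcal T|\delta$. The value of $X$ minus $w_0$ equals

$$\big(d\|Y\|_F^2-|\mathcal T|^2\delta^2\big)+\sum_{T}\big(d\|X_{TT}\|_F^2-\delta^2\big)+d\sum_{(a,b):\,\{a,b\}\in\mathcal E}\|X_{ab}\|_F^2 .$$

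Every term is nonnegative by the Welch bound, so every term is at most $\eta^2$.

Choose $P$ as in (1) and set $X'=\frac{|\mathcal T|\delta}{d}\Lambda^{-1/2}P\Lambda^{-1/2}$. Then $X'\succeq0$ and $\|X-X'\|_F\le\eta/\sqrt d$. The columns of both $X$ and $X'$ lie in the range of $\Lambda^{-1/2}P$, so $X-X'$ has rank at most $d$. Hence $|\operatorname{tr}X'_{aa}-1|\le\eta$.

Factor $X'=U^TU$, where $U$ has $d$ rows and column blocks $U_a$, and put $E_a=\frac d\delta U_aU_a^T$. Then

$$|\tau(E_a)-1/\delta|\le\eta/\delta,\qquad \tau(E_aE_b)=\frac d{\delta^2}\|X'_{ab}\|_F^2 .$$

The second quantity is at most $4\eta^2/\delta^2$ on $\mathcal E$.

For $S=\sum_{a\in T}E_a$ we have $\tau(S)\ge1-\eta$ and

$$\|S\|_\tau=\frac{\sqrt d}{\delta}\|X'_{TT}\|_F\le\frac{\sqrt{\delta^2+\eta^2}+\eta}{\delta}\le1+\eta.$$

Thus $\|S-I\|_\tau^2\le4\eta+\eta^2\le\eta_0^2$, and Lemma 9 applies. ∎

### 4.4 The gap in the loss

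*Proof of Theorem 2.* Use topic data with this $c$ and $\delta$. Put

$$t_0=\frac{p\bar c}3+\frac{\kappa w_0}{\delta q^2},\qquad \gamma_0=\frac{\kappa\eta^2}{\delta q^2}.$$

Compute an $m$ for which Propositions 6 (with $B=1$) and 7 apply with errors at most $\gamma_0/4$. Then compute rationals $t,\gamma$ with

$$\epsilon^2(t_0+\gamma_0/4)\le t<t+\gamma\le\epsilon^2(t_0+3\gamma_0/4).$$

Suppose that $\mathcal M$ halts. Take $n=D$, and let each type of class $a$ use an orthonormal basis of the range of $\Pi_a$ as its feature vectors. Their Gram matrix $G$ satisfies the hypotheses of Proposition 6 with $B=1$. By Lemma 8,

$$\frac1{Nk}\sum c_{ij}G_{ij}^2=\frac1{q^2D}\sum c_{ab}\operatorname{tr}(\Pi_a\Pi_b)=\frac{w_0}{\delta q^2}.$$

Hence $L_\infty^{\rm tied}\le t$.

Conversely, suppose that $L_n<t+\gamma$ for some $n$. Proposition 7 gives $\mathcal W_{\delta n}(c)<w_0+\eta^2$. Lemma 10 then gives a strategy of local dimension $\delta n$ that wins with probability above $1/2$. So $\mathcal M$ halts. ∎

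*Proof of Theorem 3.* Use one type for each class. The contexts are the indicator vectors of the sets in $\mathcal T$ and of the pairs in $\mathcal E$.

If $\mathcal M$ halts, use orthonormal bases of the ranges of the $\Pi_a$, with zero bias. In every context the feature vectors of the active types are orthonormal, so those types are reconstructed exactly. Lemma 5 gives $L_\infty^{\rm tied}=0$.

Conversely, suppose that $W=U^TU$, where $U$ has $d$ rows, achieves loss below a small $\gamma$. The constants below are computable from $p$ and the game. By Markov's inequality, all but $O(\sqrt\gamma\,n)$ features have mean squared error at most $\sqrt\gamma$ in every context. For such a feature $i$, and a context with active feature set $C\ni i$, Lemma 11(a) in Appendix A gives

$$\sum_{j\in C}(W_{ij}-\mathbf 1_{i=j})^2=O(\sqrt\gamma).$$

Set the columns of $U$ for the exceptional features to zero. Then $\|U_C^TU_C-I\|_F^2=O(\sqrt\gamma\,n)$ in every context.

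Put $E_a=U_aU_a^T$. For $T\in\mathcal T$ the matrix $U_T$ is square, so $\|U_TU_T^T-I\|_F=\|U_T^TU_T-I\|_F$. Also $\tau(E_aE_b)=\|U_a^TU_b\|_F^2/d$, and every column of $U$ has squared norm at most $1+O(\gamma^{1/4})$. The hypotheses of Lemma 9 therefore hold with $O(\gamma^{1/4})$ in place of $\eta_0$. For a sufficiently small computable $\gamma$, it follows that $\mathcal M$ halts. ∎

*Proof of Corollary 4.* Suppose that (a) fails for some $F$. The instance of every halting machine then has $L_n<t+\gamma$ for some $n\le F(\mathcal I,\gamma)$. By the proof of Theorem 2, $\mathcal M$ halts exactly when some real strategy of local dimension at most $\delta F(\mathcal I,\gamma)$ wins with probability above $1/2$. This is a first-order statement about the reals, so it is decidable by Tarski's theorem. That is a contradiction.

If (b) failed, searching for proofs of $L_\infty>t$ would enumerate the non-halting machines. ∎

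## 5 Discussion

### 5.1 Summary

On topic data, the macroscopic description in terms of Gaussian interference and a Welch-type bound gives the true optimum over all weights, in the limit of Theorem 1. With a uniform background it yields a closed form. For general backgrounds, Lemmas 8 and 10 show that it yields an uncomputable constant. Large-scale symmetry can thus make individual weights irrelevant while leaving the model unsolvable.

Our hard instances are artificial. Their gaps are very small and the number of types depends on the machine. The results exclude a general method. They do not exclude solutions for particular correlation structures, and they do not describe what gradient descent finds.

### 5.2 Relationship to other works

#### 5.2.1 Superposition

The reduction to a diagonal, a bias and a noise variance is due to Cowsik et al. (2024), as is the use of the Welch (1974) bound for non-symmetric $W$ in this model. They take statistical symmetry and Gaussianity from experiments. Proposition 7 assumes neither, but concerns different data.

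Basu Roy Chowdhury and Weiner (2026) bound the optimal loss of tied models with power activations. Garg et al. (2026) and Ivanitskiy et al. (2026) study the width needed to recover sparse features. Elhage et al. (2022) and Prieto et al. (2026) study how correlations shape learned geometry. We know of no earlier uncomputability result for this model.

#### 5.2.2 Nonlocal games

All of the undecidability comes from Ji et al. (2020). Matrices of overlaps $\tau(E_aE_b)$ form the completely positive semidefinite cone of Laurent and Piovesan (2015), which Sikora and Varvitsiotis (2017) related to quantum correlations. The subspaces in Lemma 8 form a projective representation of a graph in the sense of Mančinska and Roberson (2016), and our padding is in the spirit of Naimark dilation. Culf and Mastel (2024) and Mančinska, Spaas and Spirig (2025) give gap-preserving reductions to graph games.

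Lemmas 8 and 9 belong to this line of work. Our contribution is the passage from arbitrary untied ReLU networks to such configurations, through Proposition 7 and Lemma 10.

#### 5.2.3 Thermodynamic limits

Cubitt et al. (2015) proved that the spectral gap is undecidable. Corollary 4(a) parallels the size-driven transitions of Bausch et al. (2018). A recent preprint (arXiv:2612.51166) proves that Gaussian network capacity is uncomputable, by a reduction that also passes through projective measurements.

### 5.3 Remaining questions and future directions

**Untied weights with on/off contexts.** Theorem 2 uses weak gains to force near-equality in (1). We do not know whether Theorem 3 holds for untied weights.

**Few types.** We do not know whether uncomputability persists for a fixed number of types, or for correlations arbitrarily close to the i.i.d. model.

## References

- N. Alon and J. Spencer. *The Probabilistic Method*. Wiley.
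- T. Ando. Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. *Math. Z.*, 1988.
- M. Basu Roy Chowdhury and E. M. Weiner. Effects of sparsity and superposition on loss in simple autoencoders. arXiv:2606.18538, 2026.
- J. Bausch, T. Cubitt, A. Lucia, D. Perez-Garcia and M. Wolf. Size-driven quantum phase transitions. *PNAS*, 2018.
- A. Cowsik, K. Dolev and A. Infanger. The Persian Rug: solving toy models of superposition using large-scale symmetries. arXiv:2410.12101, 2024.
- T. Cubitt, D. Perez-Garcia and M. Wolf. Undecidability of the spectral gap. *Nature*, 2015.
- E. Culf and K. Mastel. RE-completeness of entangled constraint satisfaction problems. Preprint, 2024.
- N. Elhage et al. Toy models of superposition. arXiv:2209.10652, 2022.
- N. Garg, J. Kleinberg and K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.
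- M. Ivanitskiy, J. Jasper, E. King and D. Mixon. Towards a mathematical theory of superposition. arXiv:2608.27540, 2026.
- Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. MIP\* = RE. arXiv:2001.04383, 2020.
- M. Laurent and T. Piovesan. Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. *SIAM J. Optim.*, 2015.
- L. Mančinska and D. Roberson. Quantum homomorphisms. *J. Combin. Theory B*, 2016.
- L. Mančinska, P. Spaas and T. Spirig. Gap-preserving reductions and RE-completeness of independent set games. arXiv:2505.05253, 2025.
- V. Paulsen, S. Severini, D. Stahlke, I. Todorov and A. Winter. Estimating quantum chromatic numbers. *J. Funct. Anal.*, 2016.
- L. Prieto, E. Stevinson, M. Barsbey, T. Birdal and P. Mediano. From data statistics to feature geometry: how correlations shape superposition. arXiv:2603.09972, 2026.
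- J. Sikora and A. Varvitsiotis. Linear conic formulations for two-party correlations and values of nonlocal games. *Math. Program.*, 2017.
- L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory*, 1974.
- The uncomputability of Gaussian network capacity. arXiv:2612.51166.

## A Bounding the error of one output

Define $\rho(z,\xi)=z^2$ if $\xi>0$, and $\rho(z,0)=z_+^2$. As a function of $z$, it is convex, positively homogeneous of degree two, and has a 2-Lipschitz derivative. Minimizing first over $g$, which gives $g=-3h/2$, shows that

$$\min_{g,h}\ \mathbb E\,\rho(Z+g\xi+h,\xi)=\kappa/v.\tag{2}$$

**Lemma 11.** *Let $\Delta=\sum_jw_j\xi_j+w$, where the sum may include $j=i$. Put $u^2=\mathbb E\Delta^2\ge v\sum_jw_j^2$ and $\ell=\mathbb E(\operatorname{ReLU}(\xi_i+\Delta)-\xi_i)^2$. For a constant $C$ computable from $p$:*

(a) *$\ell\ge\min(1,u^2)/C$.*

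(b) *$\ell\le\mathbb E\rho(\Delta,\xi_i)$, and if $u\le1$ then $\ell\ge\mathbb E\rho(\Delta,\xi_i)-Cu^{9/4}$.*

*Proof.* The error is $e=\max(\Delta,-\xi_i)$. Independence gives $\mathbb E(\Delta-\mathbb E\Delta)^4\le(3+1/v)(\operatorname{Var}\Delta)^2$, so $\mathbb E\Delta^4=O(u^4)$.

(a) The event $H=\{\xi_i\ge1/2\}$ has probability $p/2$, and $|e|\ge\min(|\Delta|,1/2)$ on $H$. Write $\Delta=w_i\xi_i+\Delta'$. Then

$$\mathbb E[\Delta^2\mid H]=(3w_i/4+\mathbb E\Delta')^2+w_i^2/48+\operatorname{Var}\Delta'=\Omega(u^2),$$

while $\mathbb E[\Delta^4\mid H]=O(u^4)$. The Paley–Zygmund inequality, applied conditionally on $H$, gives (a).

(b) The difference $\rho(\Delta,\xi_i)-e^2$ lies in $[0,\Delta^2]$ and vanishes unless $0<\xi_i<|\Delta|$. That event implies $0<\xi_i<\sqrt u$ or $|\Delta|>\sqrt u$. The expected difference is therefore at most

$$(\mathbb E\Delta^4)^{1/2}u^{1/4}+\mathbb E\Delta^4/u=O(u^{9/4}).\qquad∎$$

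**Lemma 12.** *Let $S$ be a sum of independent centered variables, each bounded by $\theta$ in absolute value, with total variance $\sigma^2$. If $\phi'$ is 2-Lipschitz, then*

$$|\mathbb E\phi(S)-\mathbb E\phi(\sigma Z)|\le3(\theta\sigma^2)^{2/3}.$$

*Proof.* The function $\phi_r=\mathbb E\phi(\cdot+rZ)$ satisfies $|\phi_r-\phi|\le r^2$ and $|\phi_r'''|\le2/r$. Replacing the summands one at a time by Gaussians (Lindeberg's method) changes $\mathbb E\phi_r$ by at most $\theta\sigma^2/r$. Take $r=(\theta\sigma^2)^{1/3}$. ∎

## B Loss upper bound

We prove Proposition 6. Let

$$\sigma_i^2=v\sum_{j:\,\alpha(j)\ne\alpha(i)}c_{ij}G_{ij}^2=O(k),$$

and let $(g,h)$ attain the minimum in (2). Put $\omega_i=1+\epsilon g\sigma_i=1+O(\epsilon\sqrt k)$ and $W_{ij}=\sqrt{\omega_i\omega_j}\,G_{ij}$. This preserves the rank and positive semidefiniteness.

Feature $i$ has gain 1 in exactly one context. Choose its bias so that its preactivation in that context is

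$$\xi_i+\epsilon\big(S_i+\sigma_i(g\xi_i+h)\big),\qquad S_i=\sum_{j:\,\alpha(j)\ne\alpha(i)}\sqrt{c_{ij}}\,W_{ij}(\xi_j-p/2).$$

The sum $S_i$ is independent of $\xi_i$, has summands of size $O(1)$, and has variance $\sigma_i^2+O(\epsilon k^{3/2})$. Changing a Gaussian variance by some amount changes $\mathbb E\rho$ by at most that amount. Lemmas 11(b) and 12, together with (2), therefore bound the mean squared error by

$$\epsilon^2\big(\kappa\sigma_i^2/v+O(k^{2/3})\big).$$

Now apply Lemma 5. The context in which $i$ is prominent has probability $1/k$, and the silenced outputs contribute at most $\epsilon^2p\bar c/3$. Averaging over $i$ gives the proposition. ∎

## C Loss lower bound

We prove Proposition 7. Fix any $W$ of rank at most $d=\delta n$ and any bias. Let $\ell_{i\beta}$ be the mean squared error of output $i$ in context $\beta$, and write $\ell_i=\ell_{i\alpha(i)}$. The loss is $\frac1{Nk}\sum_{i,\beta}\ell_{i\beta}$. Since $\mathcal W_d(c)=O(1)$, we may assume that the loss is $O(\epsilon^2)$.

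**Good rows.** Call $i$ *good* if $\ell_i\le\epsilon^2k^{9/8}$. All but $O(Nk^{-1/8})$ features are good. For good $i$, write its preactivation in its own context as $\xi_i+\Delta_i$. Lemma 11(a) gives $\mathbb E\Delta_i^2=O(\epsilon^2k^{9/8})$. Consequently

$$|W_{ii}-1|=O(1/k),\qquad \sum_{j\ne i:\,\alpha(j)=\alpha(i)}W_{ij}^2=O(1),\qquad \sum_{j\ne i}W_{ij}^2=O(k^{9/8}).$$

Call an off-diagonal entry *large* if its absolute value exceeds $\theta=k^{1/4}$. A good row has $O(k^{5/8})$ large entries. Define

$$J_i=\{j:\alpha(j)\ne\alpha(i),\ |W_{ij}|\le\theta\},\qquad V_i=\sum_{j\in J_i}c_{ij}W_{ij}^2 .$$

**Large entries do not help.** We show that the Welch bounds survive the removal of large entries, using the alteration method (Alon and Spencer).

Let $R$ be a set of good features. Keep each independently with probability $\pi=k^{-3/4}$. Then delete every kept $i$ that has a large entry $W_{ij}$ with $j$ kept. The expected number of deletions is $O(\pi^2|R|k^{5/8})=O(\pi|R|k^{-1/8})$.

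The principal submatrix $Y$ on the survivors has rank at most $d$ and no large entries. Therefore

$$\mathbb E\sum_{i,j}c_{ij}Y_{ij}^2\le\pi^2\sum_{i\in R}V_i+O(\pi|R|).\tag{3}$$

First take $R$ to be all good features, and put $\nu=\min_a\operatorname{tr}Y_{aa}\ge0$. The number kept in each class has mean $\pi mn(1-O(k^{-1/8}))$ and standard deviation at most $\sqrt{\pi mn}=O(\pi mn\,k^{-1/8})$. Hence

$$\mathbb E\nu\ge\pi mn\,(1-O(k^{-1/8})).$$

When $\nu>0$, dividing the rows of each class $a$ by $\operatorname{tr}Y_{aa}$ makes $Y$ admissible for $\mathcal W_d$. Thus $\sum c_{ij}Y_{ij}^2\ge\nu^2\mathcal W_d(c)/d$ in all cases. Use $\mathbb E\nu^2\ge(\mathbb E\nu)^2$ in (3), and divide by $\pi^2Nk=\pi^2q^2m^2n$. This gives

$$\frac1{Nk}\sum_{i\text{ good}}V_i\ge\frac{\mathcal W_d(c)}{\delta q^2}-O(k^{-1/8}).\tag{4}$$

Next take $R$ to be the good features with $V_i\le k^{3/4}$. The right side of (3) is then $O(\pi^2|R|k^{3/4})$. Since $\mathbb E\operatorname{tr}Y\ge\pi|R|/2$, the ordinary Welch bound shows that the left side is $\Omega(\pi^2|R|^2/d)$. Hence

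$$\#\{i\text{ good}:V_i\le k^{3/4}\}=O(dk^{3/4})=O(Nk^{-1/4}).\tag{5}$$

**Prominent outputs.** Let $i$ be good. Lemma 11(b) and $\epsilon=k^{-2}$ give

$$\ell_i/\epsilon^2\ge\mathbb E\rho(\Delta_i/\epsilon,\xi_i)-O(k^{49/64}).$$

The variable $\Delta_i/\epsilon$ is the sum of

$$S=\sum_{j\in J_i}\sqrt{c_{ij}}\,W_{ij}(\xi_j-p/2)$$

and an affine function of the remaining $\xi_j$. The summands of $S$ are $O(\theta)$, and its variance is $vV_i=O(k^{9/8})$. Conditionally on the remaining variables, Lemma 12 replaces $S$ by $\sqrt{vV_i}\,Z$ at a cost of $O(k^{11/12})$.

By convexity of $\rho$, replacing all remaining variables other than $\xi_i$ by their means can only decrease the expectation. Homogeneity and (2) now give

$$\ell_i\ge\epsilon^2\big(\kappa V_i-O(k^{11/12})\big).\tag{6}$$

**Background outputs.** Let $i$ be good with $V_i>k^{3/4}$. At most one type carries more than half of $V_i$. Consider a context $\beta$ other than that type and $\alpha(i)$, and let $z$ be the preactivation of output $i$.

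The indices $j\in J_i$ with $\alpha(j)\ne\beta$ contribute to $z$ independent terms of size $O(\epsilon k^{1/4})$, with total variance $\Omega(\epsilon^2k^{3/4})$. Condition on all other variables, including $\xi_i$. Since $x_i=O(\epsilon)$, the Berry–Esseen theorem gives

$$\Pr(0<z<2x_i)=O(k^{-1/8}).$$

Outside this event, $(x_i-z_+)^2\ge x_i^2$. Thus $\ell_{i\beta}\ge(1-O(k^{-1/8}))\,\mathbb E[x_i^2\mid\beta]$.

By (5), this covers all but an $O(k^{-1/8})$ fraction of the pairs $(i,\beta)$. Therefore

$$\frac1{Nk}\sum_i\sum_{\beta\ne\alpha(i)}\ell_{i\beta}\ge\epsilon^2\Big(\frac{p\bar c}3-O(k^{-1/8})\Big).\tag{7}$$

Summing (6) over good features, and using (4) and (7), proves the proposition. ∎

## D From feature subspaces to strategies

We prove Lemma 9. Implied constants are computable from the game and do not depend on $d$. Put

$$S_y=\sum_oE_{A_{y,o}},\qquad S'_y=\sum_oE_{B_{y,o}},\qquad J_A=\sum_{a\in A^\circ}E_a,\qquad J_B=\sum_{a\in B^\circ}E_a .$$

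The hypotheses give $\|S_y-(I-J_B)\|_\tau\le\eta_0$ and $\|S'_y-(I-J_A)\|_\tau\le\eta_0$. By positivity, $S_y$, $S'_y$, $J_A$ and $J_B$ all have $\|\cdot\|_\tau$ at most $1+\eta_0$.

Since $0\preceq E_{A_{y,o}}\preceq S_y$, we can write $E_{A_{y,o}}=S_y^{1/2}M^y_oS_y^{1/2}$ with $M^y_o\succeq0$ and $\sum_oM^y_o=I$. To do so, use the pseudoinverse and assign the kernel of $S_y$ to one answer. Define $M'^y_o$ from $S'_y$ in the same way. These are the measurements of the two players.

Put $\Psi_{yy'}=S_y^{1/2}S_{y'}'^{1/2}$. Fix a question $y_0$ and set $\Psi=\Psi_{y_0y_0}$.

For positive semidefinite $S$ and $\tilde S$, the normalized Schatten 4-norm satisfies $\|S^{1/2}-\tilde S^{1/2}\|_4^2\le\|S-\tilde S\|_\tau$ (Ando, 1988). Also $\|S^{1/2}\|_4^2=\|S\|_\tau$. Hölder's inequality therefore gives

$$\|\Psi_{yy'}-\Psi\|_\tau=O(\sqrt{\eta_0}).$$

Using $\tau(J_AJ_B)\ge0$ and $\delta=2K-1$, we also have

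$$\|\Psi\|_\tau^2=\tau(S_{y_0}S'_{y_0})\ge1-\tau(J_A)-\tau(J_B)-O(\eta_0)\ge\frac1\delta-O(\eta_0).$$

Let the players share the normalized state proportional to $\sum_{i,j}\Psi_{ij}\,e_i\otimes e_j$. On questions $(y,y')$, they answer $(o,o')$ with probability

$$\big\|(M^y_o)^{1/2}\,\Psi\,(M'^{y'}_{o'})^{1/2}\big\|_\tau^2\Big/\|\Psi\|_\tau^2 .$$

With $\Psi_{yy'}$ in place of $\Psi$, the numerator equals $\tau(E_{A_{y,o}}E_{B_{y',o'}})$. This is at most $\eta_0$ for a forbidden tuple. The measurement operators are contractions, so every forbidden answer pair has probability $O(\eta_0)$.

The players therefore lose with probability $O(\eta_0)$, which is below $1/2$ for a sufficiently small computable $\eta_0$. ∎
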